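# Collective rhythms in coupled mixed-feedback systems through a quadrant argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that combine fast positive with slow negative feedback can produce a collective rhythm when they are coupled. For a network model of this kind, Juarez-Alvarez and Franci proved that the rest state loses stability in a Hopf bifurcation as either the self-feedback or the coupling strength grows. They assume that the adjacency matrix has a simple, strictly leading eigenvalue or conjugate pair with positive real part, that the other gain is fixed in a suitable range, and that the timescales are well separated. We give a short proof that treats both parameters, and both real and complex leading eigenvalues, at once. It rests on one observation: at a critical point, the derivative of the inverse transfer function of a node lies in the open first quadrant. The proof gives an explicit bound on the timescale ratio and decides the stability of the rest state at every non-critical value of the parameter. For smooth saturations, the same observation recovers and extends the authors' sufficient condition for a stable rhythm.

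*Index terms:* mixed feedback, network oscillations, Hopf bifurcation, positive real functions.

## I. Introduction

A mixed-feedback system oscillates because a fast positive loop drives it away from rest while a slow negative loop pulls it back. When such systems are interconnected, one would like to read the onset of a collective rhythm, and its amplitudes and phases, from the interconnection alone.

Juarez-Alvarez and Franci [1] achieved this for a network with saturated coupling, after treating non-negative irreducible adjacency matrices in [2]. Their main result [1, Theorems 1 and 2] states that, under a dominance assumption and with sufficiently separated timescales, the origin loses stability in a Hopf bifurcation through either of two gains. Their proof writes the real and imaginary parts of the Jacobian eigenvalues as nested radicals, differentiates them, and continues the eigenvalues from the singular limit by the implicit function theorem. Eight lemmata [1, Lemmata 4–11] cover the critical and non-critical eigenvalues in four cases. We know of no other proof of the general statement.

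The first and main contribution of this paper is a single short proof of both theorems. It uses no root formula and no expansion about the singular limit. Each mode of the network is governed by a scalar equation $g(\lambda)=m$. The function $g$ preserves the right half-plane, which disposes of all non-leading modes. At a critical root, $g'$ lies in the open first quadrant, which gives transversality and uniqueness of the threshold for both gains.

The second contribution is that the same proof gives more. A bound in terms of the spectral gap replaces the requirement that the timescale ratio be sufficiently small. The stability assertions are obtained on the whole parameter range, whereas the Hopf theorem invoked in [1] gives them near the threshold.

The third contribution concerns the stability of the rhythm for smooth saturations. In [1, Corollary 1] the bifurcation is shown to be supercritical when the entries of the leading eigenvector have equal moduli. We deduce this from the quadrant property. Under the same standing assumptions, we also cover normal matrices and matrices that are switching equivalent to non-negative irreducible ones.

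Several ingredients are known. The factorization of the characteristic polynomial is essentially [2, Lemma 1], and we reprove it. Testing the eigenvalues of an interconnection against the transfer function of one node is the method of Fax and Murray [3] and of Hara, Tanaka and Iwasaki [4]. The corresponding eigenvalue map for neurons with adaptation is used in [5], [6], and a frequency-domain treatment of Hopf bifurcation is given in [7]. Positive realness is a classical notion of circuit theory, and counting stability changes by the direction of root crossings is standard for delay equations [8]. The eigenvector and cubic-coefficient computations follow [1]; see also [9, Theorem IV.3]. What we add is the quadrant property and its use, together with positive realness, in place of the case analysis.

Sections II–IV fix the notation, the model and the assumption. Sections V and VI state the two lemmata we need. Section VII states the main theorems and their consequences, and Section VIII discusses them. Appendix A quotes the classical Hopf theorem, and Appendices B and C contain the proofs. No result of [1] or [2] is assumed.

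## II. Mathematical preliminaries

Eigenvalues are listed with algebraic multiplicity, and *simple* means algebraically simple. The superscript $t$ denotes transposition without conjugation. Stability is always meant locally. A *switching matrix* is a diagonal matrix with diagonal entries $\pm1$.

Let $Q$ be the set of non-zero complex numbers with non-negative real and imaginary parts, and let $Q^\circ$ be the open first quadrant. For $c\in Q$ and $d\in Q^\circ$,

$$
\operatorname{Re}\frac cd=\frac{\operatorname{Re}c\,\operatorname{Re}d+\operatorname{Im}c\,\operatorname{Im}d}{|d|^2}>0. \tag{1}
$$

**Definition 1 (Hopf bifurcation).** A system $\dot z=f(z;p)$ with $f(0;p)=0$ undergoes a *Hopf bifurcation through $p$ at $p^*$* if its Jacobian at the origin satisfies:

- (H1) at $p=p^*$ it has simple eigenvalues $\pm i\omega$, with $\omega>0$, and all its other eigenvalues have negative real part;
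- (H2) the eigenvalue $\lambda(p)$ that continues $i\omega$ has $\operatorname{Re}\lambda'(p^*)>0$.

These are the properties established in [1, Theorems 1 and 2]. They imply that periodic orbits branch from the origin (Theorem 4 in Appendix A).

## III. The mixed-feedback network

The model of [1] is

$$
\begin{aligned}
\dot x_j&=-x_j-y_j+S\Big(\alpha x_j+\beta\sum_{k=1}^N A_{jk}x_k\Big),\\
\dot y_j&=\varepsilon(x_j-y_j),\qquad j=1,\dots,N.
\end{aligned} \tag{2}
$$

Here $A\in\mathbb R^{N\times N}$ is the adjacency matrix, $\alpha$ is the self-feedback gain, $\beta\ge0$ is the coupling strength, and $0<\varepsilon<1$ is the timescale ratio. We allow any real $\alpha$. The saturation $S$ is three times differentiable, with

$$
S(0)=0,\qquad S'(0)=1,\qquad S''(0)=0,\qquad S'''(0)<0.
$$

The last two conditions are used only in Section VII-B.

The origin is an equilibrium of (2), with Jacobian

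$$
J_0=\begin{pmatrix}M&-I_N\\ \varepsilon I_N&-\varepsilon I_N\end{pmatrix},\qquad M=(\alpha-1)I_N+\beta A .
$$

## IV. The dominance assumption

We work under the hypothesis of [1].

**Assumption 1.** The matrix $A$ has a simple eigenvalue $\mu_1=u+iv$, with $u>0$ and $v\ge0$, such that every eigenvalue other than $\mu_1$ and $\bar\mu_1$ has real part less than $u$.

We call these other eigenvalues *non-leading*. Fix a *gap* $\delta\in(0,u]$ such that

$$
\operatorname{Re}\mu\le u-\delta\quad\text{for every non-leading eigenvalue }\mu. \tag{3}
$$

Such a $\delta$ always exists, so (3) is no further restriction. The matrix $A$ need not be diagonalizable.

## V. The spectrum of $J_0$ in terms of the spectrum of $A$

Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $A$. Those of $M$ are $m_j=\alpha-1+\beta\mu_j$. For $m\in\mathbb C$ put

$$
P_m(\lambda)=(\lambda+\varepsilon)(\lambda-m)+\varepsilon .
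$$

**Lemma 1.** *The characteristic polynomial of $J_0$ is $\prod_{j=1}^N P_{m_j}$.*

The two roots of $P_m$ have sum $m-\varepsilon$. Since $P_m(-\varepsilon)\ne0$, they are the solutions of

$$
g(\lambda)=m,\qquad g(\lambda):=\lambda+\frac{\varepsilon}{\lambda+\varepsilon}. \tag{4}
$$

The linear part of one node has transfer function $1/(1+g)$.

Let $\Phi(m)$ be the largest real part of a root of $P_m$. The function $\Phi$ is continuous, and $\Phi(\bar m)=\Phi(m)$. By Lemma 1, the origin is exponentially stable if every $\Phi(m_j)$ is negative, and unstable if one of them is positive.

## VI. Stable modes and purely imaginary eigenvalues

The next lemma contains everything we need about a single mode.

**Lemma 2.** *Let $0<\varepsilon<1$.*

*a) If $\operatorname{Re}m\le0$, then $\Phi(m)<0$. If $\operatorname{Re}m>\varepsilon$, then $\Phi(m)>0$.*

*b) If $\Phi(m)=0$ and $\operatorname{Im}m\ge0$, then $P_m$ has a root $i\omega$ with $\omega>0$ and*

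$$
g'(i\omega)\in Q^\circ .
$$

*The other root is $-i\omega$ if $m$ is real, and has negative real part otherwise.*

Raising $\alpha$ moves $m_1$ in the direction $1$, and raising $\beta$ moves it in the direction $\mu_1$. Both directions lie in $Q$. By (1) and (4), either change pushes a critical root to the right.

## VII. Onset of the network rhythm

### A. The Hopf bifurcation

**Theorem 1.** *Consider (2) under Assumption 1. Fix $\beta>0$ and $0<\varepsilon<1$ with $\varepsilon\le\beta\delta$. Then $\Phi(m_1)=0$ for exactly one value $\alpha^*$ of $\alpha$. The origin is exponentially stable for all $\alpha<\alpha^*$ and unstable for all $\alpha>\alpha^*$. The system undergoes a Hopf bifurcation through $\alpha$ at $\alpha^*$.*

**Theorem 2.** *Consider (2) under Assumption 1. Fix $\alpha<1$ and $0<\varepsilon<1$ with $\varepsilon\le(1-\alpha)\delta/u$. Then $\Phi(m_1)=0$ for exactly one value $\beta^*>0$ of $\beta$. The origin is exponentially stable for all $0\le\beta<\beta^*$ and unstable for all $\beta>\beta^*$. The system undergoes a Hopf bifurcation through $\beta$ at $\beta^*$.*

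The critical values $\alpha_{\beta,1}(\varepsilon)$ and $\beta_{\alpha,1}(\varepsilon)$ of [1] are constructed there as solutions of $\Phi(m_1)=0$. By uniqueness they equal $\alpha^*$ and $\beta^*$. Hence these statements contain [1, Theorems 1 and 2], which assume $0<\beta<1/u$ or $0<\alpha<1$, respectively, and $\varepsilon$ sufficiently small.

From now on, $p$ denotes the gain being varied. We write $p^*$ for its critical value, $(\alpha^*,\beta^*)$ for the pair of gains at $p^*$, and $\pm i\omega$ for the critical eigenvalues. Let $p_0$ be the value of $p$ at which $\operatorname{Re}m_1=0$, and let $\beta_0$ be the coupling strength there.

| | $p$ | range of $p$ | $dm_1/dp$ | $p_0$ | $\beta_0$ |
|---|---|---|---|---|---|
| Theorem 1 | $\alpha$ | $\mathbb R$ | $1$ | $1-\beta u$ | $\beta$ |
| Theorem 2 | $\beta$ | $[0,\infty)$ | $\mu_1$ | $(1-\alpha)/u$ | $(1-\alpha)/u$ |

In both theorems $\beta_0>0$, and the bound on $\varepsilon$ reads $\varepsilon\le\beta_0\delta$.

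The description of the threshold in [1] is not needed to prove the theorems, but it follows afterwards.

**Corollary 1.** *In the setting of either theorem, put $a=\alpha^*+\beta^*u-1$. If $v=0$, then $a=\varepsilon$. If $v>0$, then $0<a<\min\{\varepsilon,\ \varepsilon^2/(\beta_0v)^2\}$. In both cases*

$$
\omega=\tfrac12\Big(\beta^*v+\sqrt{(\beta^*v)^2+4\varepsilon(1-a)}\Big).
$$

*With $p^*(0)=p_0$, the function $p^*(\varepsilon)$ is differentiable for small $\varepsilon\ge0$.*

To describe the rhythm, choose $w$ and $h$ with $Aw=\mu_1w$, $h^tA=\mu_1h^t$ and $h^tw=1$. This is possible because $\mu_1$ is simple. Set

$$
q=\begin{pmatrix}w\\[2pt] \dfrac{\varepsilon\,w}{\varepsilon+i\omega}\end{pmatrix},\qquad
\ell=\frac1{g'(i\omega)}\begin{pmatrix}h\\[2pt] \dfrac{-h}{\varepsilon+i\omega}\end{pmatrix}. \tag{5}
$$

At $p^*$ we have $m_1=g(i\omega)$, and block multiplication gives $J_0q=i\omega q$ and $\ell^tJ_0=i\omega\ell^t$. Since $g'(i\omega)=1-\varepsilon/(\varepsilon+i\omega)^2$, we also have $\ell^tq=1$.

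**Proposition 1.** *In the setting of either theorem, write $w_j=\sigma_je^{i\theta_j}$ with $\sigma_j\ge0$. At $p^*$, the solutions of $\dot z=J_0z$ in the critical eigenspace are $\operatorname{Re}(ce^{i\omega t}q)$, with $c\in\mathbb C$. The bifurcating periodic solutions of (2), indexed by an amplitude $s\to0^+$, satisfy*

$$
x_j(t)=s\,\sigma_j\cos(\omega_st+\theta_j)+o(s),\qquad \omega_s\to\omega .
$$

*Proof.* The first assertion follows from $J_0q=i\omega q$ and (H1). The second is the upper block of the expansion in Theorem 4a. ∎

Thus, to leading order, the relative amplitudes and phases of the nodes are those of the leading eigenvector of $A$.

### B. Stability of the rhythm

For smooth $S$, such as $\tanh$, the bifurcating orbits are stable if the coefficient $b$ of Theorem 4b is negative, and unstable if it is positive.

**Theorem 3.** *In the setting of Theorem 1 or 2, put $\kappa=\alpha^*+\beta^*\mu_1$ and $K=\sum_jh_jw_j|w_j|^2$. Then*

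$$
b=\frac18\,S'''(0)\,|\kappa|^2\operatorname{Re}\frac{\kappa K}{g'(i\omega)}. \tag{6}
$$

*If $K$ is real, then $b$ has the sign of $-K$.*

Formula (6) is that of [1, Theorem 3], whose left and right eigenvectors are our $2\ell$ and $\bar q$. The sign rule is a second application of (1).

**Corollary 2.** *In the setting of Theorem 1 or 2, we have $b<0$ in each of the following cases:*

*i) all entries of $w$ have the same modulus;*

*ii) $A$ is normal;*

*iii) $DAD$ is non-negative and irreducible for some switching matrix $D$.*

*For smooth $S$, the bifurcation is then supercritical.*

## VIII. Discussion

The proof shows where timescale separation enters. A mode can be critical only in the strip $0<\operatorname{Re}m\le\varepsilon$. The leading mode changes stability exactly once for every $\varepsilon<1$. The further condition $\varepsilon\le\beta_0\delta$ serves only to keep the other modes to the left of the strip until that happens.

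In Theorem 1, this condition cannot be relaxed using $\beta$, $u$ and $\delta$ alone. Suppose that $\beta\delta<\varepsilon<1$, and let $A$ have eigenvalues $u$ and $u-\delta\pm i\eta$. The leading mode is critical at $m_1=\varepsilon$, where another mode has $m=\varepsilon-\beta\delta+i\beta\eta$. By the formula for the sum of the roots, some root of $P_m$ has $|\lambda+\varepsilon|\ge|m+\varepsilon|/2$. For this root, $|\lambda-m|=\varepsilon/|\lambda+\varepsilon|\to0$ as $\eta\to\infty$. For large $\eta$, the origin is therefore already unstable.

As in [1], the statements about periodic orbits are local, and we make no claim about their basins of attraction.

## Appendix A. The classical Hopf theorem

We quote the following from [10] and [11, Chapter VIII]. As in [1], it serves to pass from (H1) and (H2) to periodic orbits. It plays no part in verifying these two conditions.

**Theorem 4.** *Let $f$ be of class $C^2$, with $f(0;p)=0$, and let (H1) and (H2) hold at $p^*$. Let $q$ and $\ell$ be right and left eigenvectors of the Jacobian for $i\omega$, with $\ell^tq=1$.*

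*a) For small $s>0$ there are non-constant periodic solutions $z_s$, at parameter values $p_s$ and with periods $2\pi/\omega_s$. As $s\to0$, we have $p_s\to p^*$, $\omega_s\to\omega$, and*

$$
z_s(t)=s\operatorname{Re}(e^{i\omega_st}q)+o(s)\quad\text{uniformly in }t.
$$

*b) Suppose also that $f$ is smooth and that its second derivative in $z$ vanishes at $(0;p^*)$. With $\mathrm d^3f$ the third derivative in $z$ at that point, put*

$$
b=\tfrac18\operatorname{Re}\big(\ell^t\,\mathrm d^3f(q,q,\bar q)\big).
$$

*If $b<0$, then for small $s$ we have $p_s>p^*$ and $z_s$ is orbitally asymptotically stable (the supercritical case). If $b>0$, then for small $s$ we have $p_s<p^*$ and $z_s$ is unstable.*

## Appendix B. Proofs of the theorems

**Proof of Theorems 1 and 2.** Put $\varphi(p)=\Phi(m_1(p))$. Throughout the range of $p$ we have $\operatorname{Im}m_1=\beta v\ge0$ and $m_1'\in\{1,\mu_1\}\subset Q$.

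*The leading mode.* By Lemma 2a, the continuous function $\varphi$ is negative for $p\le p_0$ and positive for large $p$. It therefore has a zero. Let $p^*$ be any zero. Then $p^*>p_0$, so $\beta^*\ge\beta_0>0$.

Lemma 2b provides a simple root $i\omega$ of $P_{m_1(p^*)}$, which continues to a smooth root $\lambda(p)$ of $P_{m_1(p)}$. Near $p^*$, the other root is $\overline{\lambda(p)}$ if $v=0$, and has smaller real part if $v>0$. In either case $\varphi=\operatorname{Re}\lambda$ near $p^*$. Differentiating $g(\lambda(p))=m_1(p)$ and applying (1), we obtain

$$
\varphi'(p^*)=\operatorname{Re}\lambda'(p^*)=\operatorname{Re}\frac{m_1'}{g'(i\omega)}>0. \tag{7}
$$

So every zero of $\varphi$ is isolated, and $\varphi$ passes there from negative to positive values. Between two consecutive zeros it would have to change sign without vanishing. Hence $p^*$ is the only zero, and $\varphi(p)$ has the sign of $p-p^*$.

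*The other modes.* Let $\mu_j$ be non-leading and let $p\le p^*$. By (3) and $u-\delta\ge0$,

$$
\operatorname{Re}m_j\le\alpha-1+\beta(u-\delta)\le\alpha^*-1+\beta^*(u-\delta)=\operatorname{Re}m_1(p^*)-\beta^*\delta .
$$

Lemma 2a gives $\operatorname{Re}m_1(p^*)\le\varepsilon$, so $\operatorname{Re}m_j\le\varepsilon-\beta_0\delta\le0$. By Lemma 2a again, $\Phi(m_j)<0$.

*Conclusion.* Since $\Phi(\bar m_1)=\Phi(m_1)$, Lemma 1 shows that the origin is exponentially stable for $p<p^*$ and unstable for $p>p^*$. At $p^*$, the leading eigenvalues of $A$ contribute the single factor $P_{m_1}$ if $v=0$, and the factor $P_{m_1}P_{\bar m_1}$ if $v>0$. By Lemma 2b, this factor has $\pm i\omega$ as simple roots and no other root in the closed right half-plane. This proves (H1), and (7) is (H2). ∎

**Proof of Theorem 3.** Let $f$ be the vector field of (2) at $p^*$, and put $B=\alpha^*I_N+\beta^*A$. The only nonlinear terms of $f$ are $S((Bx)_j)$, so its second derivative vanishes at the origin. Since $Bw=\kappa w$ and $B$ is real, the vector $\mathrm d^3f(q,q,\bar q)$ has upper entries

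$$
S'''(0)\,(\kappa w_j)^2\,\overline{\kappa w_j}=S'''(0)\,|\kappa|^2\kappa\,w_j|w_j|^2
$$

and lower entries zero. Pairing it with the vector $\ell$ of (5) gives (6).

Finally, $\kappa=1+m_1(p^*)$ lies in $Q$, because $\operatorname{Re}m_1(p^*)>0$ and $\operatorname{Im}m_1(p^*)\ge0$. Thus $\operatorname{Re}(\kappa/g'(i\omega))>0$ by (1), and the sign rule follows from $S'''(0)<0$. ∎

## Appendix C. Proofs of the lemmata and corollaries

**Proof of Lemma 1.** The four blocks of $\lambda I_{2N}-J_0$ commute, so

$$
\det(\lambda I_{2N}-J_0)=\det\big((\lambda+\varepsilon)(\lambda I_N-M)+\varepsilon I_N\big).
$$

Triangularizing $M$ over $\mathbb C$ turns the right side into $\prod_jP_{m_j}(\lambda)$. ∎

**Proof of Lemma 2.** a) If $\operatorname{Re}\lambda\ge0$, then $\varepsilon/(\lambda+\varepsilon)$ has positive real part, and so does $g(\lambda)$. By (4), such a $\lambda$ is not a root when $\operatorname{Re}m\le0$. If $\operatorname{Re}m>\varepsilon$, then the sum $m-\varepsilon$ of the roots has positive real part, and so does one of the roots.

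b) Since $\Phi(m)=0$, there is a root $i\omega$ with $\omega$ real. Equation (4) reads

$$
m=\varepsilon r+i\omega(1-r),\qquad r:=\frac{\varepsilon}{\varepsilon^2+\omega^2}. \tag{8}
$$

Part a) gives $r\le1$, and so $\omega\ne0$ because $\varepsilon<1$. If $m$ is real, the roots are $\pm i\omega$ and we choose $\omega>0$. If $\operatorname{Im}m>0$, then (8) forces $r<1$ and $\omega>0$, and the other root $m-\varepsilon-i\omega$ has real part $\varepsilon(r-1)<0$.

In both cases, the number

$$
1-g'(i\omega)=\frac{\varepsilon}{(\varepsilon+i\omega)^2}
$$

has modulus $r\le1$ and negative imaginary part. Its real part is therefore less than $1$, and $g'(i\omega)\in Q^\circ$. ∎

**Proof of Corollary 1.** Applying (8) to $m=a+i\beta^*v$ gives $a=\varepsilon r$ and $\beta^*v=\omega(1-r)$. If $v=0$, then $r=1$ and $a=\varepsilon$. If $v>0$, then $0<r<1$. Hence $0<a<\varepsilon$ and $\omega>\beta^*v\ge\beta_0v$, so that

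$$
a=\frac{\varepsilon^2}{\varepsilon^2+\omega^2}<\frac{\varepsilon^2}{(\beta_0v)^2}.
$$

The real part of $P_m(i\omega)=0$ gives $\omega^2-\beta^*v\,\omega-\varepsilon(1-a)=0$, whose only positive solution is the stated one.

For small $\varepsilon>0$, the simple root $\lambda$ is smooth in $(p,\varepsilon)$, and $\Phi(m_1)=\operatorname{Re}\lambda$ locally. By (7), the implicit function theorem and uniqueness, $p^*$ is smooth in $\varepsilon$. At $\varepsilon=0$ the one-sided derivative exists, because $p^*-p_0=a/\operatorname{Re}m_1'$ is either linear in $\varepsilon$ or $O(\varepsilon^2)$. ∎

**Proof of Corollary 2.** By Theorems 3 and 4b, it suffices to show that $K>0$.

In case i), $K=|w_1|^2h^tw=|w_1|^2>0$.

In case ii), $h=\bar w/\|w\|^2$, so $K=\sum_j|w_j|^4/\|w\|^2>0$.

In case iii), $\mu_1$ is the Perron root of $DAD$. By the Perron–Frobenius theorem, $Dw$ and $Dh$ are multiples of positive vectors. Since $h^tw=1$, every product $h_jw_j=(Dh)_j(Dw)_j$ is positive, and so $K>0$. ∎
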